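# Gradient Estimation in One-Hidden-Layer Sigmoid Belief Nets Has a Sharp Threshold at Spectral Norm 4 log(1+√2)

Claude

*Autonomous unpublished manuscript*

***Abstract*—The convergence guarantee for Stochastic Spectral Descent assumes gradient estimates with small relative error. We determine how large the Schatten-∞ norm of the weights can be before such estimates become intractable, for Sigmoid Belief Nets with one hidden layer. The answer is $w_*=4\log(1+\sqrt2)\approx3.5255$, with no further condition on the individual weights, the biases or the data. For norm $w<w_*$, the worst-case spectral gap of the random-scan posterior Gibbs sampler, multiplied by the number of hidden units, is exactly $1-\sinh^2(w/4)$. Gradients can be estimated in polynomial time up to and including $w_*$. For every fixed $w>w_*$, no randomized polynomial-time algorithm achieves a fixed relative error below one on all networks of norm at most $w$, unless NP = RP. The hard weight matrices can be chosen so that Restricted Boltzmann Machines with the same weights remain tractable.**

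## I. Introduction

Carlson, Hsieh, Collins, Carin and Cevher [1] showed that the objectives of several discrete graphical models admit majorization bounds in the Schatten-∞ norm. These bounds lead to Stochastic Spectral Descent (SSD), which applies both to the undirected Restricted Boltzmann Machine (RBM) and to the directed Sigmoid Belief Net (SBN) [2]. Their convergence theorem gives an $\mathcal O(1/\epsilon^2)$ iteration count when the gradient estimates satisfy

$$\|\mathbf G-\nabla_{\mathbf W}F\|_{S_1}\le t\,\|\nabla_{\mathbf W}F\|_{S_1}\tag{1}$$

for a small constant $t$, such as $1/3$.

This theorem does not bound the cost of meeting (1). For the SBN, the estimates come from Gibbs sampling of the hidden units, and [1] identifies this step as the dominant expense. It also asks whether better samplers could bring that expense down to the level of the RBM.

In this paper we determine how far the iteration guarantee can be backed by a polynomial-time gradient estimator. The limit can be stated exactly in the norm that defines SSD:

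> *Unless NP = RP, the gradient of a one-hidden-layer SBN can be estimated in polynomial time throughout the ball $\|\mathbf W\|_{S_\infty}\le w$ if and only if $w\le4\log(1+\sqrt2)$.*

Approximate inference in unrestricted belief networks has long been known to be NP-hard [3]. Sharp spectral conditions are known for Ising models. There, Gibbs sampling mixes rapidly when the spectrum of the interaction matrix has width less than one [4, 5], and sampling is hard beyond that width [6, 7]. An SBN posterior has interactions of every order, so these results do not apply. Anari et al. [8] treat non-quadratic energies, but require the discrete Hessian to be below a small absolute constant. We know of no published result that locates the threshold for the SBN. Replacing the SBN energy by its quadratic approximation would suggest the value $4$, which turns out to be too large.

Section II bounds the spectral gap of the Gibbs sampler, and Section III constructs networks that attain the bound. Section IV derives the computational threshold and compares the SBN with the RBM. The proofs are in the Appendix.

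The main contributions are the exact gap $1-\sinh^2(\|\mathbf W\|_{S_\infty}/4)$ and the matching lower bound against all polynomial-time estimators. The central step is a matrix inequality that remains sharp when individual weights are as large as the norm itself.

### A. Notation and Preliminaries

We write $\|\cdot\|_{S_\infty}$ for the spectral norm and $\|\cdot\|_{S_1}$ for its dual, the nuclear norm. Scalar functions act on matrices entrywise, $\sigma$ is the logistic function, and $\mathbf 1$ is the all-ones vector. Set $s_*=\log(1+\sqrt2)$ and $w_*=4s_*$. Then $\sinh s_*=1$ and $s_*^2<7/9$.

For a positive distribution $\mu$ on $\{\pm1\}^n$, let $\operatorname{gap}(\mu)$ be the largest constant such that, for all $f$,

$$\operatorname{gap}(\mu)\operatorname{Var}_\mu f\le\mathcal D(f):=\sum_{i=1}^n\mathbb E_\mu\operatorname{Var}_\mu(f\mid\boldsymbol x_{-i}).$$

The Gibbs sampler that updates one uniformly chosen coordinate has spectral gap $\operatorname{gap}(\mu)/n$. In computational statements, model parameters are rational numbers.

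## II. Gibbs Sampling in the Schatten-∞ Geometry

### A. The Model and Its Posterior

An SBN has hidden units $\boldsymbol h\in\{0,1\}^J$, visible units $\boldsymbol v\in\{0,1\}^M$, weights $\mathbf W\in\mathbb R^{M\times J}$ and biases $\boldsymbol b,\boldsymbol c$. The $h_j$ are independent with means $\sigma(b_j)$. Given $\boldsymbol h$, the $v_m$ are independent with means $\sigma([\boldsymbol c+\mathbf W\boldsymbol h]_m)$. The average negative log-likelihood $F$ of observations $\boldsymbol v_1,\dots,\boldsymbol v_N$ satisfies

$$-\nabla_{\mathbf W}F=\frac1N\sum_{l=1}^N\mathbb E_{p(\boldsymbol h|\boldsymbol v_l)}\big[(\boldsymbol v_l-\sigma(\boldsymbol c+\mathbf W\boldsymbol h))\boldsymbol h^T\big].\tag{2}$$

In the variables $\boldsymbol x=2\boldsymbol h-\mathbf 1$, the posterior is

$$\mu(\boldsymbol x)\propto\frac1{U(\boldsymbol x)},\qquad U(\boldsymbol x)=e^{-\langle\boldsymbol\omega,\boldsymbol x\rangle}\prod_{m=1}^M\cosh\big([\mathbf B\boldsymbol x+\boldsymbol u^0]_m\big),\tag{3}$$

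where

$$\mathbf B=\tfrac14\mathbf W,\qquad\boldsymbol u^0=\tfrac12\boldsymbol c+\mathbf B\mathbf 1,\qquad\boldsymbol\omega=\tfrac12\big(\boldsymbol b+\mathbf W^T(\boldsymbol v-\tfrac12\mathbf 1)\big).$$

For fixed $\mathbf W$ and $\boldsymbol v$, every pair $(\boldsymbol u^0,\boldsymbol\omega)$ arises from some choice of biases.

### B. A Curvature Criterion

We use the discrete Bochner method of Boudou, Caputo, Dai Pra and Posta [9], recently applied to hard-core and Ising models in [10, 11]. The function $U$ is defined inside the cube as well as at its vertices. We exploit this by choosing auxiliary jump rates from the values of $U$ at midpoints of edges.

Let $\boldsymbol x^i$ denote $\boldsymbol x$ with coordinate $i$ replaced by $0$, and define $\boldsymbol x^{ij}$ likewise.

**Lemma II.1.** *Let $U:[-1,1]^n\to(0,\infty)$ and let $\mu\propto1/U$ on $\{\pm1\}^n$. Given constants $r_{ij}=r_{ji}\ge0$, define a matrix with zero diagonal by*

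$$K_{ij}(\boldsymbol x)=r_{ij}\frac{U(\boldsymbol x^i)U(\boldsymbol x^j)}{U(\boldsymbol x)U(\boldsymbol x^{ij})}-1,\qquad i\ne j.\tag{4}$$

*If $\lambda<1$ and $\mathbf K(\boldsymbol x)\preceq\lambda\mathbf I$ at every vertex, then $\operatorname{gap}(\mu)\ge1-\lambda$.*

The proof is in Appendix A.

### C. The Spectral Gap

**Theorem II.2.** *Suppose $\|\mathbf W\|_{S_\infty}\le w_*$. For all biases and every observation, the posterior (3) satisfies*

$$\operatorname{gap}(\mu)\ge\max\left\{1-\sinh^2\!\Big(\frac{\|\mathbf W\|_{S_\infty}}4\Big),\ \frac{e^{-2}}{\sqrt{MJ}}\right\}.\tag{5}$$

The proof is in Appendix B. It writes $\mathbf K$ as a negative semidefinite matrix, a diagonal matrix and a remainder. A diagonal entry is largest when the corresponding column of $\mathbf W$ has all its mass in one weight. Spreading that mass creates a remainder but also lowers the diagonal entry. We show that the decrease always pays for the remainder.

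## III. An Extremal Network

For $0<s\le1$ and $n\ge2$, take $M=J=n$ and

$$\mathbf B_n=s\mathbf I-\frac\kappa n\mathbf 1\mathbf 1^T,\qquad\kappa=\sinh s\cosh s,\qquad\boldsymbol u^0=\boldsymbol\omega=\mathbf 0.\tag{6}$$

The eigenvalues of $\mathbf B_n$ are $s$ and $s-\kappa$. Since $0<\kappa<2s$, the weight matrix has norm $4s$.

The posterior weight of $\boldsymbol x$ depends only on its average $y=n^{-1}\sum_ix_i$. Let $\mathcal H(y)$ be the entropy of a sign with mean $y$. The probability of $y$ is proportional to $e^{n\Psi(y)+\mathcal O(\log n)}$, where

$$\Psi(y)=\mathcal H(y)-\frac{1+y}2\log\cosh(s-\kappa y)-\frac{1-y}2\log\cosh(s+\kappa y).$$

This function is even, and

$$\Psi''(0)=-1+2\kappa\tanh s-\kappa^2\operatorname{sech}^2s=\sinh^2s-1.\tag{7}$$

Thus the balanced state loses stability at $s=s_*$.

**Theorem III.1.** *Let $\mu_n$ be the posterior of the network (6).*

1. *If $s<s_*$, then $\operatorname{gap}(\mu_n)\to1-\sinh^2s$.*
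2. *If $s_*<s\le1$, then $\operatorname{gap}(\mu_n)\le e^{-\Omega(n)}$ along odd $n$.*

*In particular, for $0<w<w_*$, the infimum of $\operatorname{gap}(\mu)$ over all posteriors (3) with $\|\mathbf W\|_{S_\infty}\le w$ equals $1-\sinh^2(w/4)$.*

The proof is in Appendix C. The example combines one strong weight per unit with a diffuse rank-one term. At the points $\pm s$, the curvature of $\log\cosh$ is smaller than its average over $[-s,s]$. A quadratic energy has no such discrepancy, which is why the quadratic approximation overestimates the threshold.

## IV. The Cost of Gradient Estimation

### A. Up to the Threshold

**Theorem IV.1.** *There is a randomized algorithm with the following guarantee. Given a one-hidden-layer SBN with $\|\mathbf W\|_{S_\infty}\le w_*$, a data set and $\epsilon,\delta\in(0,1)$, it returns $\mathbf G$ such that*

$$\|\mathbf G-\nabla_{\mathbf W}F\|_{S_1}\le\epsilon$$

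*with probability at least $1-\delta$. Its running time is polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$.*

The proof is in Appendix D. Requesting accuracy $t\epsilon$ gives (1) with high probability at every point of this ball where $\|\nabla_{\mathbf W}F\|_{S_1}\ge\epsilon$.

### B. Beyond the Threshold

**Theorem IV.2.** *Fix $w>w_*$ and $0\le t<1$. Unless NP = RP, no randomized polynomial-time algorithm returns, with probability at least $2/3$, a matrix satisfying*

$$\|\mathbf G-\nabla_{\mathbf W}F\|_{S_1}\le t\,\|\nabla_{\mathbf W}F\|_{S_1}+1\tag{8}$$

*for every one-hidden-layer SBN with $\|\mathbf W\|_{S_\infty}\le w$ and every data set of two observations. The same holds with the Frobenius norm in (8).*

The proof is in Appendix E. It uses the phases of the network (6) as Boolean variables, following the gadget strategy of Sly [12] and of Galanis, Kalavasis and Kandiros [7].

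The range of $t$ cannot be enlarged, since $\mathbf G=\mathbf 0$ satisfies (8) with $t=1$. The additive term shows that the difficulty does not come from very small gradients. The Frobenius version covers the accuracy targeted by the adaptive minibatch rule of [1].

### C. Directed and Undirected Models

**Corollary IV.3.** *The hard instances in Theorem IV.2 can be chosen so that the RBM with the same weight matrix, and any biases, has $\operatorname{gap}\ge1/4$ for its joint distribution. Its gradient can be estimated with the guarantee of Theorem IV.1.*

The proof is in Appendix F. It uses the Ising bound $\operatorname{gap}\ge1-\lambda_{\max}(\tanh\mathbf A)$ for an interaction matrix $\mathbf A$. That bound is due to Guo and Zhang, as reported in [11, Remark 1.4]. We include a short derivation for completeness.

The cost comparison in [1] counts operations for a fixed number of Gibbs sweeps. Corollary IV.3 shows that, unless NP = RP, no improvement in sampling can equalize the cost of reaching a *guaranteed accuracy* in the two models on the same weights.

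## V. Discussion

For an SBN with one hidden layer, the Schatten-∞ norm determines the worst-case relaxation of the Gibbs sampler exactly below $w_*$. Unless NP = RP, no other polynomial-time estimator works on a larger ball than that sampler does.

These are worst-case statements about the exact likelihood. Particular networks of larger norm may be easy, and we do not show that SSD visits the hard instances from a typical initialization. The lower bound does not apply to variational objectives. We have not determined the corresponding thresholds for deeper networks with unrestricted individual weights.

## Appendix

### A. Proof of Lemma II.1

Let $Z=\sum_{\boldsymbol x}1/U(\boldsymbol x)$. Let $\partial_ig$ be half the difference between the values of $g$ at $x_i=1$ and $x_i=-1$. Define

$$L_ig(\boldsymbol x)=\frac{U(\boldsymbol x)}{U(\boldsymbol x^i)}\,x_i\,\partial_ig(\boldsymbol x),\qquad L=\sum_iL_i.$$

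Pairing the endpoints of each edge gives

$$\mathbb E[fL_ig]=\frac1Z\sum_{\boldsymbol x}\frac{\partial_if\,\partial_ig}{U(\boldsymbol x^i)}.$$

Hence $\mathbb E[L_ig\mid\boldsymbol x_{-i}]=0$, and $L$ is self-adjoint with kernel the constant functions.

Fix $i\ne j$ and all other coordinates. On this face, $\partial_ig=a+dx_j$ and $\partial_jg=a'+dx_i$ for constants $a,a',d$. The sum of $x_ix_j\partial_ig\,\partial_jg$ over its four vertices is $4d^2$, and $U(\boldsymbol x^{ij})$ is constant there. Therefore

$$\mathbb E\big[(1+K_{ij})L_ig\,L_jg\big]=\frac{r_{ij}}Z\sum_{\boldsymbol x}\frac{x_ix_j\partial_ig\,\partial_jg}{U(\boldsymbol x^{ij})}\ge0.$$

Summing over pairs yields

$$\mathbb E(Lg)^2\ge\sum_i\mathbb E(L_ig)^2-\mathbb E\sum_{i\ne j}K_{ij}L_ig\,L_jg\ge(1-\lambda)\sum_i\mathbb E(L_ig)^2.$$

Any $f$ with mean zero equals $Lg$ for some $g$. By Cauchy–Schwarz,

$$\mathbb Ef^2=\sum_i\mathbb E\big[(f-\mathbb E[f\mid\boldsymbol x_{-i}])L_ig\big]\le\sqrt{\mathcal D(f)}\sqrt{\frac{\mathbb Ef^2}{1-\lambda}}.$$

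This is the claim. ∎

### B. Proof of Theorem II.2

Let $s=\|\mathbf B\|_{S_\infty}$, so that $s^2<7/9$. Every row and column of $\mathbf B$ has Euclidean norm at most $s$. In (4), choose

$$r_{ij}=e^{-Y_{ij}/3},\qquad Y_{ij}=\sum_mB_{mi}^2B_{mj}^2.$$

We prove that $\mathbf K(\boldsymbol x)\preceq(\sinh^2s)\mathbf I$.

Fix $\boldsymbol x$ and put $\boldsymbol u=\mathbf B\boldsymbol x+\boldsymbol u^0$. Changing the signs of columns preserves $s$ and $Y_{ij}$, so we may assume $\boldsymbol x=\mathbf 1$.

We write $\chi(y)=e^y-1-y\ge0$ and use

$$\chi(y)\le\tfrac12y^2\quad(y\le0),\qquad\chi(y)\le\tfrac{27}{47}y^2\quad(y\le\tfrac7{18}).\tag{9}$$

For positive $y$, the second bound follows from $k!\ge2\cdot3^{k-2}$, which gives $\chi(y)\le y^2/(2-2y/3)$.

*1) Decomposition of $\mathbf K$:* Define

$$\Gamma_{mi}=\frac{\sinh B_{mi}}{\cosh(u_m-B_{mi})},\qquad\mathbf H=\boldsymbol\Gamma^T\boldsymbol\Gamma.$$

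Set $E_{ij}=K_{ij}+H_{ij}$ for $i\ne j$, and $E_{ii}=0$. Then $\mathbf K=-\mathbf H+\operatorname{diag}(H_{ii})+\mathbf E$, with $\mathbf H\succeq0$ and $\mathbf E$ symmetric. By Gershgorin's theorem it suffices to show that, for each $i$,

$$H_{ii}+\sum_{j\ne i}|E_{ij}|\le\sinh^2s.\tag{10}$$

Fix $i$ and write $\alpha_m=B_{mi}$. For a given $j\ne i$, write $\beta_m=B_{mj}$ and $Y=Y_{ij}$, and define

$$\theta_{mj}=\int_0^1\!\!\int_0^1\operatorname{sech}^2(u_m-p\alpha_m-q\beta_m)\,dp\,dq,\qquad\ell_m=\alpha_m\beta_m\theta_{mj}.$$

Here $0<\theta_{mj}\le1$. Since $(\log\cosh)''=\operatorname{sech}^2$, integration and the product formula for $\cosh$ give

$$e^{\ell_m}=\frac{\cosh u_m\cosh(u_m-\alpha_m-\beta_m)}{\cosh(u_m-\alpha_m)\cosh(u_m-\beta_m)}=1+\Gamma_{mi}\Gamma_{mj}.$$

Put $z=\sum_m\ell_m+Y/3$. Then $K_{ij}=e^{-z}-1$ and $H_{ij}=\sum_m(e^{\ell_m}-1)$, so

$$E_{ij}=\chi(-z)+\sum_m\chi(\ell_m)-\frac Y3.\tag{11}$$

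The row bound gives $|\alpha_m\beta_m|\le s^2/2\le7/18$, and the column bound gives $\sum_m|\alpha_m\beta_m|\le s^2$. With $V=\sum_m\ell_m^2\le Y$, it follows that

$$Y\le\frac{49}{162},\qquad\sum_m\chi(\ell_m)\le\frac{27}{47}V.\tag{12}$$

Also $-\ell_m\le(\alpha_m-\beta_m)^2/4$ and $\|\boldsymbol\alpha-\boldsymbol\beta\|_2^2\le2s^2$. Hence $-z\le7/18$.

*2) One entry of the remainder:* Let

$$\bar\theta_m=\int_0^1\operatorname{sech}^2(u_m-p\alpha_m)\,dp,\qquad\xi_j=\sum_m\alpha_m\bar\theta_mB_{mj}.$$

The numbers $\bar\theta_m$ do not depend on $j$. We claim that

$$|E_{ij}|\le\frac{Y_{ij}}3+\frac65\xi_j^2.\tag{13}$$

By (11), $E_{ij}\ge-Y/3$, so only the upper bound needs proof. Split $z=z_1+z_2+z_3$, where

$$z_1=\xi_j,\qquad z_2=\sum_m\alpha_m\beta_m(\theta_{mj}-\bar\theta_m),\qquad z_3=\frac Y3.$$

Let $g=\operatorname{sech}^2$. The maximum of $y^2(\frac43-y)$ on $[0,1]$ is $\frac{256}{729}$, so

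$$(g')^2=4g^2(1-g)\le\frac43\Big(\frac{256}{243}-g^2\Big).$$

Moreover,

$$\theta_{mj}-\bar\theta_m=-\beta_m\int_0^1\!\!\int_0^1(1-q)\,g'(u_m-p\alpha_m-q\beta_m)\,dp\,dq.$$

Cauchy–Schwarz, followed by Jensen's inequality for the average of $g^2$, gives

$$(\theta_{mj}-\bar\theta_m)^2\le\frac49\beta_m^2\Big(\frac{256}{243}-\theta_{mj}^2\Big).$$

Applying Cauchy–Schwarz over $m$, with $\sum_m\beta_m^2\le7/9$, we obtain

$$z_2^2\le\frac{28}{81}\Big(\frac{256}{243}Y-V\Big).\tag{14}$$

Now define the nonnegative quantities

$$P_1=\frac65\xi_j^2,\qquad P_2=\frac{27}{47}\Big(\frac{256}{243}Y-V\Big),\qquad P_3=\frac{26}{423}Y.$$

Their sum is $P=\frac65\xi_j^2+\frac23Y-\frac{27}{47}V$. By (12) and (14),

$$z_1^2=\tfrac56P_1,\qquad z_2^2\le0.61P_2,\qquad z_3^2\le0.55P_3.$$

If $z\ge0$, then (9) and Cauchy–Schwarz give

$$\chi(-z)\le\tfrac12\big(\tfrac56+0.61+0.55\big)P\le P.$$

If $z<0$, then $|z|\le|z_1+z_2|$ because $z_3\ge0$. Since $-z\le7/18$,

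$$\chi(-z)\le\tfrac{27}{47}\big(\tfrac56+0.61\big)(P_1+P_2)\le P.$$

Substituting $\chi(-z)\le P$ and (12) into (11) proves (13).

*3) Summing the terms $\xi_j^2$:* Put

$$\eta_m=s^2-\alpha_m^2,\qquad\tau_m=|\tanh(u_m-\alpha_m)|,\qquad\delta_m=1-\bar\theta_m\ge0.$$

Let $\boldsymbol a$ have entries $\alpha_m\bar\theta_m$, so that $\xi_j=[\mathbf B^T\boldsymbol a]_j$. The spectral norm bound and Lagrange's identity give

$$\begin{aligned}\sum_{j\ne i}\xi_j^2&\le s^2\|\boldsymbol a\|_2^2-\langle\boldsymbol\alpha,\boldsymbol a\rangle^2\\&=(s^2-\|\boldsymbol\alpha\|_2^2)\|\boldsymbol a\|_2^2+\sum_{m<m'}\alpha_m^2\alpha_{m'}^2(\delta_m-\delta_{m'})^2\\&\le\frac79(s^2-\|\boldsymbol\alpha\|_2^2)+\sum_m\alpha_m^2\eta_m\delta_m^2.\end{aligned}\tag{15}$$

The last step uses $(\delta_m-\delta_{m'})^2\le\delta_m^2+\delta_{m'}^2$.

For $y,p\ge0$, put $T=\tanh(y+p)$ and $T'=\tanh p$. Since $T+T'\le1+TT'$,

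$$T^2-T'^2=(1-TT')(T+T')\tanh y\le\tanh y.$$

Apply this to $\delta_m=\int_0^1\tanh^2(u_m-\alpha_m+p\alpha_m)\,dp$, after bounding the argument by $|u_m-\alpha_m|+p|\alpha_m|$. For $\alpha_m\ne0$, the inequality $y\coth y\le1+y^2/3$ then yields

$$\delta_m\le\tau_m+1-\frac{\tanh|\alpha_m|}{|\alpha_m|}\le\tau_m+\frac{\alpha_m^2}{3+\alpha_m^2}.$$

By Cauchy–Schwarz,

$$\eta_m\delta_m^2\le\Big(\tau_m^2+\frac4{45}\alpha_m^2\eta_m\Big)\Big(\eta_m+\frac{45\alpha_m^2}{4(3+\alpha_m^2)^2}\Big).$$

With $y=\alpha_m^2$, the second factor is at most

$$s^2+\frac{y(\frac14-\frac23y)}{1+\frac23y}\le\frac79+\frac3{128}<\frac56.$$

Terms with $\alpha_m=0$ do not contribute to (15). Therefore

$$\frac65\sum_{j\ne i}\xi_j^2\le s^2-\|\boldsymbol\alpha\|_2^2+\sum_m\alpha_m^2\Big(\tau_m^2+\frac4{45}\alpha_m^2\eta_m\Big).\tag{16}$$

*4) The row sum:* We have $\sum_{j\ne i}Y_{ij}\le\sum_m\alpha_m^2\eta_m$ and

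$$H_{ii}=\sum_m(1-\tau_m^2)\sinh^2\alpha_m\le\sum_m\big(\sinh^2\alpha_m-\alpha_m^2\tau_m^2\big).$$

The series

$$S(y)=\frac{\sinh^2\sqrt y}{y}=1+\frac y3+\frac{2y^2}{45}+\cdots$$

has positive coefficients. Thus $S$ is convex on $[0,\infty)$, with $S\ge1$ and $S'(y)\ge\frac13+\frac4{45}y$. Combining these facts with (13) and (16),

$$\begin{aligned}H_{ii}+\sum_{j\ne i}|E_{ij}|&\le s^2-\|\boldsymbol\alpha\|_2^2+\sum_m\alpha_m^2\big[S(\alpha_m^2)+\eta_mS'(\alpha_m^2)\big]\\&\le s^2-\|\boldsymbol\alpha\|_2^2+\|\boldsymbol\alpha\|_2^2\,S(s^2)\\&\le s^2S(s^2)=\sinh^2s.\end{aligned}$$

This proves (10). Lemma II.1 gives the first bound in (5) when $s<s_*$, and that bound is trivial when $s=s_*$.

*5) The critical norm:* We use the perturbation argument of Holley and Stroock [13]. Let $\varepsilon=(MJ)^{-1/2}$, and let $\mu'$ be (3) with $\mathbf B$ replaced by $(1-\varepsilon)\mathbf B$. Convexity gives $\sinh((1-\varepsilon)s)\le1-\varepsilon$, so $\operatorname{gap}(\mu')\ge\varepsilon$.

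Since $\log\cosh$ is 1-Lipschitz, the replacement changes $\log U$ by at most $\varepsilon\|\mathbf B\boldsymbol x\|_1\le\varepsilon s\sqrt{MJ}\le1$. The variance and each term of $\mathcal D(f)$ are minima of weighted sums of squares, over constants and over functions of $\boldsymbol x_{-i}$ respectively. With unnormalized weights, each changes by a factor of at most $e$. Hence $\operatorname{gap}(\mu)\ge e^{-2}\varepsilon$. ∎

### C. Proof of Theorem III.1

Suppose $s<s_*$, and put $\gamma=1-\sinh^2s$ and $X_n=\sqrt n\,y$. Then $\mathbb EX_n=0$ and $\mathcal D(X_n)\le1$. Theorem II.2 gives

$$\gamma\le\operatorname{gap}(\mu_n)\le1/\mathbb EX_n^2.$$

In particular, the sequence $X_n$ is tight. By Stirling's formula and (7), its mass at a lattice point $x$ is proportional to $\exp(-\gamma x^2/2+o(1))$, uniformly on bounded sets. Thus $X_n$ converges in distribution to a centered Gaussian of variance $1/\gamma$. Fatou's lemma gives $\liminf\mathbb EX_n^2\ge1/\gamma$, which proves the first assertion.

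Suppose $s>s_*$. By (7), $\Psi(0)<\max\Psi$. For odd $n$, the function $f=\operatorname{sign}y$ has variance one. Its conditional variances vanish unless $|y|=1/n$. Hence

$$\operatorname{gap}(\mu_n)\le\mathcal D(f)\le n\,\mu_n(|y|=1/n)\le e^{-n(\max\Psi-\Psi(0))+\mathcal O(\log n)}.\qquad∎$$

### D. Proof of Theorem IV.1

Start the Gibbs sampler from the product distribution $\pi\propto e^{\langle\boldsymbol\omega,\boldsymbol x\rangle}$. Since $\|\mathbf B\boldsymbol x\|_1\le\sqrt{MJ}$, we have $\pi/\mu\le e^{2\sqrt{MJ}}$.

The transition operator is an average of orthogonal projections, so its eigenvalues are nonnegative. By $L^2$ contraction, the total variation error after $k$ updates is at most

$$\exp\big(\sqrt{MJ}-k\operatorname{gap}(\mu)/J\big).$$

By Theorem II.2, polynomially many updates make this smaller than $\epsilon/(8MJ)$. Computing the conditional probabilities to polynomially many bits adds at most the same error.

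Every entry inside the expectation in (2) lies in $[-1,1]$, so its sampling bias is at most $\epsilon/(2MJ)$. By Hoeffding's inequality and a union bound, polynomially many independent runs estimate all entries of (2) within $\epsilon/(MJ)$, with probability at least $1-\delta$. The nuclear norm is at most the sum of the absolute entries, and the claim follows. ∎

### E. Proof of Theorem IV.2

All constants in this proof may depend on $w$ and $t$.

*1) The phases of one block:* Choose a rational $s$ with $s_*<s<\min\{w/4,1\}$. Choose a rational $\kappa\in(0,2s)$ close enough to $\sinh s\cosh s$ that $\Psi''(0)>0$.

Let $\mathcal M$ be the set of maximizers of $\Psi$. It is symmetric and excludes $0$. It also excludes $\pm1$, where the entropy has infinite slope. Since $\Psi$ is analytic and nonconstant on $(-1,1)$, the set $\mathcal M$ is finite, and there are $c_0>0$ and $\nu\ge2$ such that

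$$\max\Psi-\Psi(y)\ge c_0\operatorname{dist}(y,\mathcal M)^\nu,\qquad y\in[-1,1].\tag{17}$$

Let $y_*$ be the smallest positive element of $\mathcal M$. Choose a rational $\rho\in(y_*,1.1y_*]$ below all other positive elements. Choose a positive integer $D$ with $D(y-\rho)\ge y_*$ for each of those other elements $y$.

*2) The network:* Let $\Phi_0$ be a 3-CNF formula in variables $X_1,\dots,X_k$. Introduce variables $Z_1,\dots,Z_k$, and form $\Phi$ from the clauses

$$Z_1\vee C\quad(C\in\Phi_0),\qquad\neg Z_1\vee X_a,\quad\neg Z_1\vee Z_a,\quad Z_1\vee\neg Z_a\quad(a\le k).$$

Repeat literals so that every clause has four. The all-true assignment satisfies $\Phi$. Its other satisfying assignments are exactly those in which every $Z_a$ is false and the $X_a$ satisfy $\Phi_0$.

For each of the $2k$ variables, take a separate copy of (6) with the chosen $s,\kappa$. Its visible units are observed to be $1$, and its biases make its own $\boldsymbol u^0$ and $\boldsymbol\omega$ zero. Thus $J=2kn$. Let $\boldsymbol y\in[-1,1]^{2k}$ list the block averages, which are affine in $\boldsymbol h$. Consider these affine forms:

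- For each clause, take $3\rho$ plus the sum of its four literals. A variable contributes its block average, and a negated variable contributes the negative of that average.
- For each block $a$, take $D(\rho-y_a)$ and $D(\rho+y_a)$.
- Take one switch form, $A_0(\boldsymbol y)=-y_{Z_1}/4$.

Let $T\ge4k$ be the number of forms, and let $n$ be a fourth power. For each form $A$, add a visible unit with conditional mean $\sigma(n^{1/4}A(\boldsymbol y))$. Each new row of $\mathbf W$ has norm $\mathcal O(n^{-1/4})$, so

$$\|\mathbf W\|_{S_\infty}\le4s+\mathcal O(\sqrt T\,n^{-1/4}).$$

This is below $w$ when $n$ is a sufficiently large fixed power of $T$.

Finally, add $M'$ visible units with zero weights and biases, where $M'$ is chosen below. In the observation $\boldsymbol v^+$, all visible units equal $1$. In $\boldsymbol v^-$, the switch unit and these last $M'$ units equal $0$, and all others equal $1$.

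*3) Concentration of the posteriors:* We have $\log\sigma(x)=\min(x,0)+\mathcal O(1)$ uniformly in $x$. Given $\boldsymbol v^\pm$, the log-probability of $\boldsymbol y$ is therefore, up to a normalizing constant,

$$n\sum_a\big(\Psi(y_a)-\max\Psi\big)+n^{1/4}g_\pm(\boldsymbol y)+\mathcal O(T\log n),\tag{18}$$

where

$$g_\pm=\sum_{A\ne A_0}\min(A,0)+\min(\pm A_0,0).$$

These functions are nonpositive and $\mathcal O(T)$-Lipschitz in the maximum norm.

Consider $g_\pm$ on $\mathcal M^{2k}$. A coordinate outside $\{\pm y_*\}$ costs at least $y_*$. Read the remaining points as truth assignments, with $+y_*$ meaning true. A violated clause costs $4y_*-3\rho\ge0.7y_*$, and a satisfied clause costs nothing. The switch costs $y_*/4$ in $g_+$ when $Z_1$ is true, and in $g_-$ when $Z_1$ is false. Consequently:

- The only maximizer of $g_-$ is $y_*\mathbf 1$.
- If $\Phi_0$ is unsatisfiable, the only maximizer of $g_+$ is $y_*\mathbf 1$.
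- If $\Phi_0$ is satisfiable, every maximizer of $g_+$ equals $-y_*$ on all $Z$ blocks.

In each case the maximum $g^*$ is at least $-1$, and every non-maximizing point of $\mathcal M^{2k}$ is lower by at least $y_*/4$.

Set $\varepsilon_n=n^{-1/(2\nu)}$. At the lattice point nearest a maximizer, (18) is at least $n^{1/4}g^*-\mathcal O(T\log n)$. At points farther than $\varepsilon_n$ from $\mathcal M^{2k}$ in the maximum norm, (17) bounds it by $-c_0\sqrt n+\mathcal O(T\log n)$. Within $\varepsilon_n$ of a non-maximizing point, it is at most

$$n^{1/4}\big(g^*-y_*/4+\mathcal O(T\varepsilon_n)\big)+\mathcal O(T\log n).$$

There are only $(n+1)^{2k}$ lattice points.

Fix a rational $\zeta$ with $0<\zeta<(1-t)y_*/56$. If $n$ is a sufficiently large fixed power of $T$, these estimates show that $\boldsymbol y$ is within $\zeta$ of a maximizer with probability at least $1-\zeta$. On each coordinate where the maximizers agree, $\mathbb Ey_a$ is then within $3\zeta$ of their common value.

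Let $\boldsymbol\Delta=\mathbb E[\boldsymbol h|\boldsymbol v^+]-\mathbb E[\boldsymbol h|\boldsymbol v^-]$. The units of block $a$ are exchangeable, so each has mean $(1+\mathbb Ey_a)/2$. Hence

$$\begin{aligned}\|\boldsymbol\Delta\|_2&\le3\zeta\sqrt J&&\text{if }\Phi_0\text{ is unsatisfiable},\\\|\boldsymbol\Delta\|_2&\ge(y_*-3\zeta)\sqrt{J/2}\ge\tfrac12y_*\sqrt J&&\text{if }\Phi_0\text{ is satisfiable}.\end{aligned}\tag{19}$$

*4) Reading the gradient:* Use the data set $\{\boldsymbol v^+,\boldsymbol v^-\}$. By (2), each of the last $M'$ rows of $-\nabla_{\mathbf W}F$ equals $\boldsymbol\Delta^T/4$. These rows form a matrix of rank at most one, with norm $\sqrt{M'}\|\boldsymbol\Delta\|_2/4$. The other $J+T$ rows form an average of outer products, with nuclear norm at most $\sqrt{(J+T)J}$.

Take $M'=\lceil(J+T)/\zeta^2\rceil$ and $R=\sqrt{M'J}$. Then $\zeta R\ge\sqrt{(J+T)J}\ge1$. By (19), the gradient has norm at most $2\zeta R$ in the unsatisfiable case and at least $y_*R/8$ in the satisfiable case. Both statements hold in the nuclear and Frobenius norms.

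An estimate satisfying (8) therefore has norm at most $5\zeta R$ in the first case. In the second case its norm is at least

$$\big((1-t)y_*/8-\zeta\big)R>6\zeta R.$$

The network has polynomial size and rational parameters of polynomial length. The assumed estimator would thus put 3-SAT in BPP, which implies NP = RP. ∎

### F. Proof of Corollary IV.3

In spin variables, the joint distribution of an RBM is proportional to $\exp(\langle\boldsymbol\omega,\boldsymbol x\rangle+\frac12\boldsymbol x^T\mathbf A\boldsymbol x)$ for some $\boldsymbol\omega$, where

$$\mathbf A=\begin{pmatrix}\mathbf 0&\mathbf B\\\mathbf B^T&\mathbf 0\end{pmatrix}.$$

Take $U$ to be the reciprocal of this expression and $r_{ij}=1/\cosh A_{ij}$. Then (4) becomes $K_{ij}=x_ix_j\tanh A_{ij}$, and Lemma II.1 gives $\operatorname{gap}\ge1-\|\tanh\mathbf B\|_{S_\infty}$.

The eigenvalues of $\tanh\mathbf B_n$ tend to $\tanh s$ and $\tanh s-\kappa$. At $(s,\kappa)=(s_*,\sqrt2)$ these limits are $\pm1/\sqrt2$. In Appendix E we may choose $(s,\kappa)$ arbitrarily close to that point. The additional rows contribute $\mathcal O(\sqrt T\,n^{-1/4})$ in Frobenius norm. We can therefore arrange $\|\tanh\mathbf B\|_{S_\infty}\le3/4$, which gives $\operatorname{gap}\ge1/4$.

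The data term of the RBM gradient is explicit, and the model term is $\mathbb E[\boldsymbol v\boldsymbol h^T]$. The product distribution proportional to $e^{\langle\boldsymbol\omega,\boldsymbol x\rangle}$ has density at most $\exp(2\|\mathbf B\|_{S_\infty}\sqrt{MJ})$ relative to the RBM. The argument of Appendix D now applies. ∎
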